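# Interpolation by convex matrix-valued functions is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what finitely many values of a matrix-valued function, convex with respect to the Löwner order, say about its value and its subgradients at one more point. For real-valued functions and for functions of one variable the answer is given by the subgradient inequalities. We show that these inequalities are insufficient in all other cases and that, in general, no algorithm can replace them. Namely, there is a fixed finite list of rational values of a convex function $F\colon\mathbb R^2\to\mathbb S^{32}$ for which the set of possible subgradients at a fixed point is undecidable, and so is the set of possible values. These sets can also fail to be semialgebraic. The proofs rest on a rigidity property: among convex matrix-valued functions, the map $p\mapsto pp^T$ is determined on an open set by finitely many values.

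## 1 Introduction

A function $F$ from $\mathbb R^d$ to the space $\mathbb S^\ell$ of real symmetric matrices is convex with respect to the Löwner order if and only if all the functions $\langle z,F(\cdot)z\rangle$ are convex. Dolgopolik [1] showed that subgradients of $F$ can be recognised by the same scalarisation, and he described them completely for $d=1$. He also found that several equalities of the subdifferential calculus become strict inclusions.

A numerical method sees only finitely many values of a function, so it is natural to ask which subgradients are compatible with these values. In the real-valued case the answer is classical. Values and subgradients can be prescribed on a finite set if and only if they satisfy the subgradient inequalities, because the maximum of the corresponding affine functions is then an interpolant. This fact underlies cutting plane models and the exact worst-case analysis of first-order methods [10]. For some other classes of functions the usual two-point inequalities are known to be insufficient [9], and the possible jets of $C^m$ interpolants were studied in [3]. In the matrix-valued case maxima are unavailable by Kadison's theorem [5], and we have not found the question in the literature.

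We show that the classical answer is valid exactly when $d=1$ or $\ell=1$. Our main result is that already for $d=2$ the problem has no algorithmic solution. This is so even when the order $\ell=32$, the interpolation nodes and the values at these nodes are fixed, and the only input is a candidate subgradient at a fixed point. We also show that the set of compatible subgradients need not be semialgebraic, so that no semidefinite program describes it.

Our starting point is close to the observation [1, Thm. 5] that smoothness of a diagonal entry is inherited by its row. Affinity along a segment is inherited in the same way, and this allows finitely many values to impose linear relations on all interpolants over whole regions. We combine these relations with convexity to make every interpolant keep track of all products of given matrices. The computability ingredients are known. They are a version of Post's correspondence problem [4, 6], its matrix encoding due to Paterson [7], and the representation of words by compositions of contractions, which was used in undecidability proofs in [2].

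Section 2 contains auxiliary results. Rigidity and the subgradient inequalities are the subject of Section 3. In Section 4 we define the interpolation data and derive inequalities satisfied by all interpolants, and in Section 5 we construct interpolants. The main results are proved in Section 6.

## 2 Preliminaries

We write $A\preceq B$ if $B-A$ is positive semidefinite, and put $F_z(\cdot)=\langle z,F(\cdot)z\rangle$. The subdifferential $\partial F(p)$ of a convex function $F\colon\mathbb R^d\to\mathbb S^\ell$ consists of all linear maps $V\colon\mathbb R^d\to\mathbb S^\ell$ such that $F(p')\succeq F(p)+V(p'-p)$ for all $p'$. We identify $V$ with a $d$-tuple of matrices. By [1, Thms. 1 and 6], $F$ is locally Lipschitz, and for points of differentiability $p_k$ one has
$$p_k\to p,\quad F'(p_k)\to V\quad\Longrightarrow\quad V\in\partial F(p).\tag{1}$$

Let $P\subset\mathbb R^d$ be finite and let $Y_p\in\mathbb S^\ell$, $p\in P$, be given. An *interpolant* is a convex function $F\colon\mathbb R^d\to\mathbb S^\ell$ with $F(p)=Y_p$ for all $p\in P$. We study the convex sets
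$$\mathcal Y(q)=\{F(q)\mid F\text{ is an interpolant}\},\qquad \mathcal V(q)=\bigcup\{\partial F(q)\mid F\text{ is an interpolant}\}.$$
A family $(p,Y_p,V_p)_{p\in P}$ is called a *bundle*. It is *realisable* if some interpolant satisfies $V_p\in\partial F(p)$ for all $p\in P$. A necessary condition for this is
$$Y_{p'}\succeq Y_p+V_p(p'-p)\qquad\forall p,p'\in P.\tag{2}$$

**Lemma 1.** *Let $F$ and $F^0$ be convex on a segment $[p_1,p_2]$, and let $F^0_z$ be affine on it. If $(F-F^0)z$ vanishes at $p_1$, $p_2$ and one more point of the segment, then it vanishes on the whole segment.*

*Proof.* The convex function $F_z$ agrees with an affine function at these three points, so it is affine on the segment. For $\alpha\in[0,1]$ the matrix
$$N=\alpha F(p_1)+(1-\alpha)F(p_2)-F(\alpha p_1+(1-\alpha)p_2)$$
is positive semidefinite and satisfies $\langle z,Nz\rangle=0$. Hence $Nz=0$, that is, $F(\cdot)z$ is affine. The same is true of $F^0(\cdot)z$, and the two maps agree at the endpoints. ∎

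**Lemma 2.** *A Lipschitz convex function $F\colon\Omega\to\mathbb S^\ell$, defined on a product $\Omega$ of two compact intervals, has a convex extension to $\mathbb R^2$.*

*Proof.* Let $\pi$ be the projection onto $\Omega$, and let $L$ be a common Lipschitz constant of the functions $F_z$, $\|z\|=1$, for the norm $\|\cdot\|_1$. Put $\widetilde F(p)=F(\pi p)+L\|p-\pi p\|_1I$. For $p'\in\Omega$ one has $\|p-p'\|_1=\|p-\pi p\|_1+\|\pi p-p'\|_1$. Therefore
$$\widetilde F_z(p)=\min_{p'\in\Omega}\big(F_z(p')+L\|p-p'\|_1\big)$$
for every unit vector $z$, and this function is convex. ∎

For $3\times3$ matrices $A_1,\dots,A_n$, denote by $\mathcal M$ the set of all their finite products, including the identity matrix. The first coordinate of a vector $v$ is denoted by $v^{(1)}$. The following fact is known.

**Lemma 3.** *There exist $A_1,\dots,A_n\in\mathbb Z^{3\times3}$ such that no algorithm decides, given a nonzero $v\in\mathbb Z^3$, whether $(Av)^{(1)}=0$ for some $A\in\mathcal M$.*

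*Proof.* There are fixed pairs of words $(g_j,h_j)$, $1\le j\le n$, over the alphabet $\{1,2\}$ for which the following problem is undecidable: given a pair $(g_0,h_0)$, is $g_0g_{j_1}\cdots g_{j_k}=h_0h_{j_1}\cdots h_{j_k}$ for some $k\ge0$ and $j_1,\dots,j_k\in\{1,\dots,n\}$? See [6] and [4, Thm. 6], or the account in [8, Sect. 2.10].

Following [7], let $\sigma(g)$ be the integer with ternary digits $g$. The map $\sigma$ is injective, and $\sigma(gg')=3^{|g'|}\sigma(g)+\sigma(g')$. Hence the vectors $v(g,h)=(\sigma(g)-\sigma(h),\sigma(h),1)$ satisfy $v(gg_j,hh_j)=A_jv(g,h)$ for some integer matrices $A_j$. It remains to take $v=v(g_0,h_0)$. ∎

## 3 Rigidity and the subgradient inequalities

A *cell* is a convex quadrilateral $Q\subset\mathbb R^2$ with coordinates $(t,s)$ that map it bijectively onto a rectangle $[-2,2]\times[s_0,s_1]$. We require $\lambda t$ and $\lambda s$ to be affine for some affine function $\lambda$ that is positive on $Q$. Thus the coordinates are projective and preserve segments. The *nodes* of $Q$ are the points corresponding to the uniform $17\times17$ grid on the rectangle, corners included. The *core* of $Q$ is the set where $|t|\le1$.

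**Theorem 1.** *Let continuous convex functions $F,F^0\colon Q\to\mathbb S^\ell$ agree at the nodes of a cell $Q$. Let $\zeta_1,\zeta_2\in\mathbb R^\ell$ be such that, for every $(\alpha_1,\alpha_2)\ne0$, the function $F^0_{\alpha_1\zeta_1+\alpha_2\zeta_2}$ is affine on each segment $\alpha_1t+\alpha_2s=\mathrm{const}$. Then $(F-F^0)\zeta_1=(F-F^0)\zeta_2=0$ on the core of $Q$.*

*Proof.* Let $Z\subseteq Q$ be the closed set on which both equalities hold. Call a segment *tight* if its endpoints and one more of its points lie in $Z$. By Lemma 1, $(F-F^0)(\alpha_1\zeta_1+\alpha_2\zeta_2)$ vanishes on a tight segment with equation $\alpha_1t+\alpha_2s=\mathrm{const}$. Consequently,
$$\text{a common point of two non-parallel tight segments belongs to }Z.\tag{3}$$
Rescale the coordinates so that $Q=[-8,8]^2$. The nodes are then the integer points, and the core is $[-4,4]\times[-8,8]$.

We first show by induction that $Z$ contains $\delta\mathbb Z^2\cap[-R,R]^2$, where $\delta=2^{-k}$ and $R=4+4\delta$. For $k=0$ this is the assumption. Suppose it holds for $\delta$, and let $c$ be the centre of a grid square with $\|c\|_\infty\le R-3\delta/2$. The points $c+j\delta(1,\pm1)/2$ with $j\in\{\pm1,\pm3\}$ lie in $Z$, so $c\in Z$ by (3). Next, every midpoint of a grid edge in $[-R+2\delta,R-2\delta]^2$ lies on a tight segment of a grid line and on a perpendicular tight segment through the centres just considered. So it also lies in $Z$. Since $R-2\delta=4+4(\delta/2)$, the induction is complete, and $[-4,4]^2\subseteq Z$.

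Now suppose that $[-4,4]\times[-4,r]\subseteq Z$ with $4\le r<8$. Take $p=(t,s)$ with $|t|<4$ and $r<s<(r+8)/2$. For each of the two nodes $g=(\lfloor2t\rfloor,8)$ and $g=(\lfloor2t\rfloor+1,8)$, the point $2p-g$ is interior to this rectangle. Hence both segments $[g,2p-g]$ are tight, and $p\in Z$. Thus $r$ can be replaced by $(r+8)/2$. Iterating, and arguing in the same way for negative $s$, we obtain the whole core. ∎

The model case is $F^0(p)=pp^T$, for which $F^0_z(p)=\langle z,p\rangle^2$.

**Example 1.** Let $d=\ell=2$. Let $P_0$ consist of the integer points of the three squares $c+[-8,8]^2$ with centres $(100,0)$ and $(-50,\pm87)$. At each $p\in P_0$ prescribe the value and the derivative of $F^0(p)=pp^T$. At the origin prescribe
$$Y_0=\varepsilon I,\qquad V_0(x,y)=\varepsilon x\operatorname{diag}(3,-1).$$

This bundle satisfies (2) for small $\varepsilon>0$. Indeed, the inequalities that involve the origin are $\varepsilon I\succeq-pp^T$ and
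$$pp^T-\varepsilon\big(I+x\operatorname{diag}(3,-1)\big)\succeq0,\qquad p=(x,y)\in P_0.$$
In the basis $p$, $(-y,x)$, the last quadratic form has off-diagonal entry $O(\varepsilon)$ and diagonal entries $\|p\|^4+O(\varepsilon)$ and $\varepsilon(x^3-3xy^2-x^2-y^2)$. The expression in parentheses is positive on all three squares, so the form is positive definite for small $\varepsilon$.

However, the bundle is not realisable. By Theorem 1, a convex function $F$ with the prescribed values on $P_0$ equals $F^0$ near the three centres. Rule (3) is valid here in the whole plane. Applied to segments joining neighbourhoods of $(-50,\pm87)$, it gives $F=F^0$ near $(-50,0)$. Applied to segments joining neighbourhoods of $(-50,0)$ and $(100,0)$, it gives $F(0)=0\ne Y_0$.

**Theorem 2.** *Condition (2) characterises realisable bundles if and only if $d=1$ or $\ell=1$.*

*Proof.* If $\ell=1$, take $F=\max_p\,(Y_p+V_p(\cdot-p))$. If $d=1$ and $p<p'$ are consecutive nodes, then (2) gives
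$$V_p\preceq\frac{Y_{p'}-Y_p}{p'-p}\preceq V_{p'}.$$
Interpolate linearly between the nodes, and continue outside them with the first and the last prescribed subgradients as slopes. The resulting function is convex. It realises the bundle because $\partial F(p)=\{V\mid F'_-(p)\preceq V\preceq F'_+(p)\}$ by [1, Thm. 4].

If $d,\ell\ge2$, pad the data of Example 1 with zeros. A realisation of the padded bundle would restrict to a realisation of the original one. ∎

In particular, if $d=1$ or $\ell=1$, then $\mathcal Y(q)$ and $\mathcal V(q)$ are projections of solution sets of explicit linear matrix inequalities. They are semialgebraic, and for rational data membership in them is decidable.

## 4 Encoding matrix products by interpolation data

Fix matrices $A_1,\dots,A_n\in\mathbb Q^{3\times3}$, $n\ge1$, and put $m=n+2$. We will construct data for which an upper bound on an interpolant at one point of the horizontal axis implies upper bounds at two other points of this axis. Each such step contracts the abscissa and transforms the bound by a matrix.

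For $a\in\{-1,1\}$ put $T_a(x)=(x+3a)/4$, and for a word $w=a_1\dots a_k$ put $T_w=T_{a_k}\circ\dots\circ T_{a_1}$. The letter $u$ always denotes a word of length $m$, and $u_0$ is the word consisting of $m$ letters $-1$. Put
$$J_u=T_u([-2,2]),\qquad J_u^0=T_u([-1,1]).$$
Since $T_{\pm1}([-2,2])=\pm[1/4,5/4]$, distinct intervals $J_u$ are at distance at least $2\cdot4^{-m}$ from each other.

Choose a rational $\tau>0$ with $64\tau\max\{1,\|A_1\|,\dots,\|A_n\|\}\le1$. If $u$ ends with the word $1(-1)^j1$, which has $j$ letters $-1$ between two letters $1$, and $1\le j\le n$, define the $4\times4$ matrix
$$M_u=\tau\operatorname{diag}(11A_j,\,9).$$
For all other $u$ put $M_u=\tau\operatorname{diag}(11I_3,9)$.

We work on the rectangle $\Omega=[-2,2]\times[-2,11]$ with coordinates $(x,y)$. The lines $y=l$, $l\in\{-1,0,9,10\}$, divide it into five layers, corresponding to the intervals
$$L_1=[-2,-1],\quad L_2=[-1,0],\quad L_3=[0,9],\quad L_4=[9,10],\quad L_5=[10,11].$$
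For each of the four indices $i=(a,b)\in\{-1,1\}\times\{0,9\}$ define
$$\lambda_i(y)=1-\frac{\max\{y,b\}}{12},\qquad t_i(x,y)=a+\frac{x-a}{\lambda_i(y)},\qquad s_i(y)=\frac y{\lambda_i(y)}.$$
Then $t_{a,0}=x$ for $y\le0$, and $t_{a,9}=T_a^{-1}(x)$ for $y\le9$. For $y\ge9$ the functions do not depend on $b$, and we write $t_a$ and $s_a$. Note that
$$t_{-1,9}-t_{1,9}\ge6\quad\text{on }\Omega.\tag{4}$$

Write vectors of $\mathbb R^{32}$ as $(z,\mu)$, where $z=(z_i)$ and $\mu=(\mu_i)$ each consist of four blocks in $\mathbb R^4$. Let $E_i\colon\mathbb R^4\to\mathbb R^{16}$ be the inclusion of the $i$-th block, and let $e=(1,0,0,1)$. Put $B_{u_0}=I_{16}$, and for $u\ne u_0$ with last letter $a$ put
$$B_u=(E_{-1,0}+E_{1,0})M_u+E_{a,9}.$$
Define four orthogonal projections of $\mathbb R^{16}$ as follows:

- $\Pi_{-1}$ is the identity;
- $\Pi_l$, for $l\in\{0,9\}$, is the projection onto the two blocks $(\pm1,l)$;
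- $\Pi_{10}$ has kernel spanned by $E_{-1,0}e$ and $E_{1,0}e$.

With $r_+=\max\{r,0\}$, introduce the convex functions
$$\chi_3(y)=y_+^2-(y-9)_+^2,\qquad\chi_4(y)=(y-9)_+^2-(y-10)_+^2,$$
$$c_u(x,y)=\max\big\{(y+1)_+^2,\ 4^m\operatorname{dist}(x,J_u),\ 4^m(y-1)\big\}.$$
The function $c_u$ equals $(y+1)_+^2$ on $J_u\times[-2,0]$. It is affine on $J_{u'}\times[-2,0]$ for $u'\ne u$, where the second term is the largest, and on $[-2,2]\times[9,11]$, where the third term is the largest.

Define $F^0\colon\Omega\to\mathbb S^{32}$ by its quadratic form $F^0_{(z,\mu)}=G+H+\Gamma$, where
$$G=\sum_{i=(a,b)}\frac{\|(x-a)z_i+y\mu_i\|^2}{\lambda_i(y)}=\sum_{i=(a,b)}\lambda_i\|(t_i-a)z_i+s_i\mu_i\|^2,$$
$$H=\sum_uc_u\|B_u^T\mu\|^2+\chi_3\|\mu\|^2+\chi_4\sum_a\|\mu_{a,0}+\mu_{a,9}\|^2,\qquad \Gamma=\sum_l|y-l|\,\|\Pi_lz\|^2.$$
The function $(\xi,\lambda)\mapsto\|\xi\|^2/\lambda$ is convex and nonincreasing in $\lambda>0$, and each $\lambda_i$ is concave. Hence $G$ is convex, and $F^0$ is a Lipschitz convex function.

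We use two kinds of cells:

- the rectangles $J_u\times L_1$ and $J_u\times L_2$, with coordinates $(T_u^{-1}(x),y)$;
- the trapezoids $\{|t_a|\le2,\ y\in L_4\}$ and $\{|t_a|\le2,\ y\in L_5\}$, with coordinates $(t_a,s_a)$.

All of them lie in $\Omega$. Let $P$ be the set of their nodes, and put $Y_p=F^0(p)$. These data are rational.

For an interpolant $F$ put $D=F-F^0$, and denote by $D_i\in\mathbb S^4$ the diagonal block of $D$ corresponding to $z_i$.

**Proposition 1.** *Let $F$ be an interpolant, $r\in[-1,1]$ and $a,a'\in\{-1,1\}$. Then*
$$\langle e,D_{a,0}(r,0)e\rangle\ge0.\tag{5}$$
*If, in addition, $T_a(r)\in J_u^0$ for some $u\ne u_0$, then*
$$D_{a',0}(T_a(r),0)\preceq\tfrac1{100}M_uD_{a,0}(r,0)M_u^T.\tag{6}$$

*Proof.* Let $\xi\in\mathbb R^4$, and let $u\ne u_0$ end with $a$. We claim that in each row of the table the matrix $D$ annihilates the vector $(\rho,0)$ on the indicated core.

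| Core | $\rho$ | Consequence |
|---|---|---|
| $\lvert t_a\rvert\le1,\ y\in L_5$ | $E_{a,0}\xi$ | $D_{a,0}=0$ |
| $\lvert t_a\rvert\le1,\ y\in L_4$ | $E_{a,0}\xi-E_{a,9}\xi$ | $D_{a,9}=D_{a,0}$ |
| $J_u^0\times L_1$ | $E_{a,9}\xi$ | $D_{a,9}=0$ |
| $J_u^0\times L_2$ | $E_{a',0}\xi-E_{a,9}M_u^T\xi$ | $D_{a',0}=M_uD_{a,9}M_u^T$ |

Indeed, if $\mu$ is a multiple of $\rho$, then $H+\Gamma$ is affine on the corresponding cell. In the last row this uses $B_u^T\rho=0$. The formulas for $G$ now show that Theorem 1 applies with $\zeta_2=(0,\rho)$, where $\zeta_1=(\rho,0)$ for the trapezoids and $\zeta_1=(4^m\rho,0)$ for the rectangles. The last column follows because $D\zeta=D\zeta'$ implies $D_\zeta=D_{\zeta'}$.

Consider the straight segment $\{t_{a,0}=r,\ 0\le y\le11\}$, which passes through $(r,0)$ and $(T_a(r),9)$. Along it, $F^0_{(E_{a,0}\xi,0)}$ is affine for $y\in[0,10]$. If $\xi=e$, it is affine for $y\in[0,11]$, by the choice of $\Pi_{10}$. Hence $\langle\xi,D_{a,0}\xi\rangle$ is convex on these intervals, and by the first row it vanishes for $y\in[10,11]$. For $\xi=e$ this gives (5). For arbitrary $\xi$ it gives
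$$D_{a,0}(T_a(r),9)\preceq\tfrac1{10}D_{a,0}(r,0).$$

If $T_a(r)\in J_u^0$, then $u$ ends with $a$. The function $F^0_{(E_{a,9}\xi,0)}$ is affine on the vertical segment $\{T_a(r)\}\times[-1,9]$, so by the third row
$$D_{a,9}(T_a(r),0)\preceq\tfrac1{10}D_{a,9}(T_a(r),9).$$
These two inequalities, together with the second and fourth rows, yield (6). ∎

## 5 Construction of interpolants

Let $v\in\mathbb R^3$, $\|v\|\le1$, and $0<\eta\le1$. Throughout this section $c$ and $C$ denote positive constants that do not depend on $v$ and $\eta$.

Call a word *admissible* if $u_0$ occurs in it as a prefix and at no other position. Put $v^+=(v,0)$ and $v^-=(0,0,0,\eta)$. For admissible words define
$$v^\pm_{u_0}=v^\pm,\qquad v^\pm_{wa}=\omega_\pm^{-1}M_uv^\pm_w,\qquad\omega_\pm=10\pm1,$$
where $u$ consists of the last $m$ letters of $wa$. Then
$$v_w^+=\tau^{|w|-m}(A(w)v,0),\qquad v_w^-=\tau^{|w|-m}v^-\tag{7}$$
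with $A(w)\in\mathcal M$. Every element of $\mathcal M$ occurs, since the admissible word $u_0\,1(-1)^{j_1}1\cdots(-1)^{j_k}1$ gives $A_{j_k}\cdots A_{j_1}$.

Fix a smooth function $\beta$ that is supported in $\Sigma=[1/16,3/16]$ and equals $1$ near $1/8$, and put
$$\psi^\pm(x)=\sum_{w\text{ admissible}}\beta(T_w^{-1}(x))\,v_w^\pm.$$
There are at most $2^k$ terms with $|w|=m+k$, and each has $C^2$ norm at most $C\,16^k64^{-k}$. Hence $\|\psi^\pm\|_{C^2}\le C$. The functions $\psi^\pm$ are supported in $\bigcup_uJ_u^0\subset[-1,1]$.

The intervals $T_w(\Sigma)$, taken over all words $w$, are pairwise disjoint, because $\Sigma$, $T_{-1}([-1,1])$ and $T_1([-1,1])$ are disjoint subsets of $[-1,1]$. If $u\ne u_0$ ends with $a$, then comparing the series term by term and using (4) gives
$$\omega_\pm\psi^\pm(x)=M_u\psi^\pm(T_a^{-1}(x)),\qquad\psi^\pm(T_{-a}^{-1}(x))=0\qquad\forall x\in J_u.\tag{8}$$

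For $y\in[0,10]$ define
$$k_\pm(y)=10-y\pm\tfrac1{99}\big((y-9)(y-10)+(9-y)_+\big).$$
Then $k_\pm(0)=\omega_\pm$, $k_\pm(9)=1$ and $k_\pm(10)=0$. Moreover, $\pm k_\pm''=2/99$ for $y\neq9$, and $\pm k_\pm'$ has a positive jump at $9$.

Define continuous functions $K^\pm\colon[-2,11]\to\mathbb S^4$, with rows and columns labelled by the indices $i$, as follows.

- On $L_1$ and $L_5$, put $K^\pm=0$.
- On $L_2$, put $K_{ij}^\pm=\kappa_i\kappa_jk_\pm(9-y)$, where $\kappa_{a,0}=\omega_\pm$ and $\kappa_{a,9}=1$.
- On $L_4$, let all entries equal $\omega_\pm k_\pm(y)$.
- On $L_3$, let $K^\pm_{ii}=\omega_\pm k_\pm(y)$ for $i=(a,0)$ and $K^\pm_{ii}=k_\pm(9-y)$ for $i=(a,9)$. Let the off-diagonal entries be the affine functions determined by continuity.

Finally, define a Lipschitz function $X\colon\Omega\to\mathbb S^{32}$ by
$$X_{(z,\mu)}=X^+-X^-,\qquad X^\pm=\sum_{i,j}K^\pm_{ij}(y)f_i^\pm f_j^\pm,\qquad f_i^\pm=\langle z_i,\psi^\pm(t_i)\rangle.$$

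We will show that $F^0+\varepsilon X$ is convex under a suitable condition on $v$ and $\eta$. Smallness of $\varepsilon$ alone is not enough, since the second derivative of $F^0$ is degenerate. The next lemma deals with this. Dots denote derivatives along an arbitrary affinely parametrised line.

**Lemma 4.** *On a compact rectangle, consider finitely many functions $t_i=a_i+(x-a_i)/\lambda_i(y)$ with $\lambda_i$ affine and positive. Let $K(y)$ be a symmetric matrix function of class $C^2$ with $K''$ positive definite, and let $\phi_i$ be vector functions with $\|\phi_i\|_{C^2}\le C_0$. For arbitrary vectors $\xi_i$ put $f_i=\langle\xi_i,\phi_i(t_i)\rangle$ and $g=\sum_{i,j}K_{ij}f_if_j$. Then*
$$\ddot g\ge-C\Delta^2,\qquad\Delta^2=\sum_i\dot t_i^{\,2}\|\xi_i\|^2,$$
*where $C$ depends only on the rectangle, the functions $t_i$, $K$, and $C_0$.*

*Proof.* Differentiating the identity $\lambda_i(t_i-a_i)=x-a_i$ once and twice gives
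$$|\dot x|\le C(|\dot t_i|+|\dot y|),\qquad|\dot t_i|\le C(|\dot x|+|\dot y|),\qquad|\ddot t_i|\le C|\dot y||\dot t_i|.$$
Since $|f_i|\le C_0\|\xi_i\|$, the vector $f=(f_i)$ satisfies
$$\|\dot f\|\le C\Delta,\qquad\|\ddot f\|\le C(|\dot x|+|\dot y|)\Delta,\qquad|\dot x|\|f\|\le C(\Delta+|\dot y|\|f\|).$$
Therefore
$$\begin{aligned}\ddot g&=\dot y^2\langle f,K''f\rangle+4\dot y\langle f,K'\dot f\rangle+2\langle\dot f,K\dot f\rangle+2\langle f,K\ddot f\rangle\\&\ge c\,\dot y^2\|f\|^2-C|\dot y|\|f\|\Delta-C\Delta^2.\end{aligned}$$
Minimising the right-hand side over $|\dot y|\|f\|$ completes the proof. ∎

**Proposition 2.** *There is a rational $\varepsilon>0$, independent of $v$ and $\eta$, such that $F^0+\varepsilon X$ is convex on $\Omega$ whenever*
$$|(Av)^{(1)}|\ge\eta\qquad\forall A\in\mathcal M.\tag{9}$$

*Proof.* Fix $(z,\mu)$. The constants below do not depend on this vector. We prove convexity of $G+H+\Gamma+\varepsilon(X^+-X^-)$ first in each layer and then across the dividing lines.

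*Step 1: the layers.* In $L_1$ and $L_5$ one has $X=0$. Inside any layer,
$$\ddot G=2\sum_i\lambda_i\|\dot t_iz_i+\dot s_i\mu_i\|^2,\qquad|\dot s_i|\le C|\dot y|.\tag{10}$$
In each of the three remaining layers we compare the perturbation with the sum of $G$ and one term of $H$. All other terms are convex.

In $L_3$, formula (10) and the term containing $\chi_3$ give
$$\ddot G+2\dot y^2\|\mu\|^2\ge c\sum_i\dot t_i^{\,2}\|z_i\|^2.$$
The matrices $\pm(K^\pm)''$ are diagonal and positive definite. By Lemma 4, $\pm\ddot X^\pm$ is bounded below by $-C$ times the same sum.

In $L_4$, inequality (4) shows that
$$X^\pm=\omega_\pm k_\pm(y)\sum_a(g_a^\pm)^2,\qquad g_a^\pm=\langle z_{a,0}+z_{a,9},\psi^\pm(t_a)\rangle.\tag{11}$$
Formula (10) and the term containing $\chi_4$ give
$$\ddot G+2\dot y^2\sum_a\|\mu_{a,0}+\mu_{a,9}\|^2\ge c\sum_a\dot t_a^{\,2}\|z_{a,0}+z_{a,9}\|^2.$$
Lemma 4 again bounds $\pm\ddot X^\pm$ below by $-C$ times the sum on the right.

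In $L_2$ one has $X^\pm=k_\pm(9-y)\langle z,\Psi^\pm(x)\rangle^2$, where
$$\Psi^\pm(x)=\sum_a\big(\omega_\pm E_{a,0}\psi^\pm(x)+E_{a,9}\psi^\pm(T_a^{-1}(x))\big).$$
This function is supported in $\bigcup_uJ_u^0$. Since convexity is a local property, it suffices to consider $x\in J_u$. There $\Psi^\pm=B_u\phi^\pm$ for a function $\phi^\pm$ with $\|\phi^\pm\|_{C^2}\le C$. This is trivial for $u=u_0$ and follows from (8) otherwise. Lemma 4 with the single function $t=x$ gives $\pm\ddot X^\pm\ge-C\dot x^2\|B_u^Tz\|^2$. On the other hand, $\ddot G\ge2\|\dot xz+\dot y\mu\|^2$, so the term containing $c_u$ gives
$$\ddot G+2\dot y^2\|B_u^T\mu\|^2\ge c\,\dot x^2\|B_u^Tz\|^2.$$

Thus, for small $\varepsilon$, the function is convex in each closed layer.

*Step 2: the dividing lines.* It remains to check that the derivative along a segment has a nonnegative jump where the segment crosses a line $y=l$. The convex function $G+H$ has this property. Write $[\,\cdot\,]$ for the upper limit minus the lower limit on the line. Since $[\partial_y\Gamma]=2\|\Pi_lz\|^2$, it is enough to prove
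$$[\partial_y(X^+-X^-)]\ge-C\|\Pi_lz\|^2.\tag{12}$$
For $l=-1$ this is clear, because $\Pi_{-1}$ is the identity.

Let $l\in\{0,9\}$, and let $j,j'$ be the two indices with $b\ne l$. The functions $f_j^\pm$ and $f_{j'}^\pm$ are continuously differentiable across the line, and by (4) their product vanishes on it. The derivatives of $\pm K^\pm_{jj}$ and $\pm K^\pm_{j'j'}$ have positive jumps at $l$. For the other two indices $i$, the function $f_i^\pm$ and its one-sided derivatives are bounded by $C\|\Pi_lz\|$. Hence
$$\pm[\partial_yX^\pm]\ge c\big((f_j^\pm)^2+(f_{j'}^\pm)^2\big)-C\big(|f_j^\pm|+|f_{j'}^\pm|\big)\|\Pi_lz\|-C\|\Pi_lz\|^2,$$
which implies (12).

Finally, let $l=10$. This is the only place where (9) is used. Since $k_\pm'(10)=-1\pm1/99$, formula (11) gives
$$[\partial_y(X^+-X^-)]=\tfrac1{99}\sum_a\big(1078(g_a^+)^2-900(g_a^-)^2\big).$$
By (7), (9) and the disjointness of the intervals $T_w(\Sigma)$, one has $|\langle e,\psi^-\rangle|\le|\langle e,\psi^+\rangle|$ everywhere. The vector $z_{a,0}+z_{a,9}$ is within distance $2\|\Pi_{10}z\|$ of a multiple of $e$. Therefore $|g_a^-|\le|g_a^+|+C\|\Pi_{10}z\|$, and (12) follows because $1078>900$. ∎

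## 6 Undecidability

We now collect the results of the two previous sections.

**Theorem 3.** *For any $A_1,\dots,A_n\in\mathbb Q^{3\times3}$ there exist a rational bundle $(p,Y_p,V_p)_{p\in P}$ with $d=2$ and $\ell=32$, a point $q\in\mathbb Q^2\setminus P$, and polynomial maps $Y(v,\eta)$, $V(v,\eta)$ with rational coefficients, such that the following holds whenever $\|v\|\le1$ and $0<\eta\le1$.*

1. *If $|(Av)^{(1)}|\ge\eta$ for all $A\in\mathcal M$, then the bundle enlarged by $(q,Y(v,\eta),V(v,\eta))$ is realisable.*
2. *If $(Av)^{(1)}=0$ for some $A\in\mathcal M$, then $Y(v,\eta)\notin\mathcal Y(q)$ and $V(v,\eta)\notin\mathcal V(q)$.*

*Proof.* Take $P$ and $Y_p$ from Section 4, and $\varepsilon$ from Proposition 2. The function $F^0$ is given on finitely many regions by rational functions with rational coefficients and nonvanishing denominators. Let $V_p$ be the limit of $(F^0)'$ at $p$ from the interior of one such region adjacent to $p$. It is rational.

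Put $q=(r_0,0)$, where $r_0=T_{u_0}(1/8)$. This point is not a node. By the disjointness of the intervals $T_w(\Sigma)$, near $q$ one has $\psi^\pm(t_{a,0})=v^\pm$ and $\psi^\pm(t_{a,9})=0$. So $X(x,y)=S(y)$ near $q$, where $S(0)$ and the right derivative $S'_+(0)$ are quadratic polynomials in $(v,\eta)$ with rational coefficients. For small $y\ge0$ the diagonal block of $S$ corresponding to $z_{1,0}$ is
$$S_{1,0}(y)=11k_+(y)\,v^+(v^+)^T-9k_-(y)\,v^-(v^-)^T.$$
Near $q$ and for $y\ge0$, the function $F^0$ is given by a single rational function. Let $V^0$ be the derivative of this rational function at $q$, and define
$$Y(v,\eta)=F^0(q)+\varepsilon S(0),\qquad V(v,\eta)=V^0+\varepsilon\big(0,S'_+(0)\big).$$

*Statement 1.* By Proposition 2 and Lemma 2, the function $F^0+\varepsilon X$ extends to a convex function $F$ on $\mathbb R^2$. Clearly $F(q)=Y(v,\eta)$, and $V(v,\eta)\in\partial F(q)$ by (1).

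We claim that all the vectors $\psi^\pm(t_i)$ vanish on $P$. The maps $T_a^{-1}$ send $\frac14\mathbb Z$ into itself, and $\beta$ vanishes on this set. At a node of a trapezoid one has $t_a\in\frac14\mathbb Z$ and, by (4), $|t_{-a}|\ge4$, which proves the claim there. At a node of a rectangle one has $x\in J_u$ and $T_u^{-1}(x)\in\frac14\mathbb Z$. The vectors in question are sums of multiples of $\beta(T_w^{-1}(x))$ with $|w|\ge m$. Only words $w$ ending with $u$ can contribute, and for them $T_w^{-1}(x)\in\frac14\mathbb Z$. This proves the claim.

Since $X$ is quadratic in these vectors, $X(p)=0$ and the derivative of $X$ tends to zero at each $p\in P$. Thus $F(p)=Y_p$, and $V_p\in\partial F(p)$ by (1).

*Statement 2.* Let $F$ be an interpolant. If $F(q)=Y(v,\eta)$, then $D_{1,0}(q)=\varepsilon S_{1,0}(0)$. Suppose instead that $V(v,\eta)\in\partial F(q)$, and let $q'$ be the point with $t_{1,0}=r_0$ and $y=10$. By the proof of Proposition 1, the block of $F^0$ corresponding to $z_{1,0}$ is affine on $[q,q']$, and $D_{1,0}(q')=0$. The subgradient inequality at $q'$ therefore gives
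$$D_{1,0}(q)\preceq-10\varepsilon\,(S_{1,0})'_+(0).$$
Note that $k_\pm(0)>0$ and $k'_\pm(0)=-1\mp20/99<0$. So in both cases the inequality
$$D_{a,0}\big(T_w(1/8),0\big)\preceq\gamma_+v_w^+(v_w^+)^T-\gamma_-v_w^-(v_w^-)^T\quad\text{for some }\gamma_\pm>0\tag{13}$$
holds for $w=u_0$ and $a=1$.

In every longer admissible word, $u_0$ is followed by the letter $1$. Hence (6) and induction give (13) for all longer admissible words and both values of $a$. At each step $\gamma_\pm$ is multiplied by $\omega_\pm^2/100$.

Choose an admissible word $w$ with $(A(w)v)^{(1)}=0$. By (7), $\langle e,v_w^+\rangle=0$ and $\langle e,v_w^-\rangle\ne0$. Then (13) with $a=1$ contradicts (5). ∎

**Theorem 4.** *Let $d\ge2$ and $\ell\ge32$. There exist a finite set $P\subset\mathbb Q^d$, rational matrices $Y_p\in\mathbb S^\ell$, $p\in P$, and a point $q\in\mathbb Q^d$ such that no algorithm decides whether a given rational $V\in(\mathbb S^\ell)^d$ belongs to $\mathcal V(q)$. The same is true for membership in $\mathcal Y(q)$, and for realisability of rational bundles with the fixed set of nodes $P\cup\{q\}$.*

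*Proof.* By padding with zeros, it suffices to consider $d=2$ and $\ell=32$. Apply Theorem 3 to the matrices of Lemma 3. Given a nonzero $\hat v\in\mathbb Z^3$, put $\eta=1/\|\hat v\|_1$ and $v=\eta\hat v$. All the numbers $(A\hat v)^{(1)}$ are integers. Hence statement 1 applies if none of them is zero, and statement 2 applies otherwise. Since $Y$ and $V$ are fixed polynomials with rational coefficients, an algorithm for any of the three problems would contradict Lemma 3. ∎

Undecidability does not by itself exclude a description by polynomial inequalities with arbitrary real coefficients. Another choice of matrices excludes it.

**Theorem 5.** *Let $d\ge2$ and $\ell\ge32$. There exist rational data $P$, $Y_p$ and $q$ for which neither $\mathcal Y(q)$ nor $\mathcal V(q)$ is semialgebraic. In particular, neither set is a projection of the solution set of a linear matrix inequality.*

*Proof.* Again we may assume that $d=2$ and $\ell=32$. Apply Theorem 3 with $n=1$ and
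$$A_1=\begin{pmatrix}3&-4&0\\4&3&0\\0&0&1\end{pmatrix},\qquad v=(\cos\theta,\sin\theta,0),\qquad\eta=\tfrac12.$$
Then $(A_1^kv)^{(1)}=5^k\cos(\theta+k\varphi)$, where $\cos\varphi=3/5$. The number $\varphi/\pi$ is irrational, because $2\cos\varphi$ is not an algebraic integer. Hence statement 2 applies to a dense set of angles $\theta$. The set of $\theta\in[0,2\pi]$ to which statement 1 does not apply has measure at most
$$\sum_{k\ge0}4\arcsin\big(\tfrac12\,5^{-k}\big)\le\pi\sum_{k\ge0}5^{-k}<2\pi.$$

Thus the preimages of $\mathcal Y(q)$ and $\mathcal V(q)$ in the unit circle, under the polynomial maps $Y(\cdot,1/2)$ and $V(\cdot,1/2)$, have positive measure and empty interior. This is impossible for a semialgebraic subset of a circle, which is a finite union of points and arcs. The last assertion follows because projections of semialgebraic sets are semialgebraic. ∎

*Remark.* By Theorem 2, the condition $d\ge2$ in Theorems 4 and 5 is sharp. We do not claim that the order $32$ is minimal. For $d\ge2$ and $2\le\ell\le31$ the subgradient inequalities are insufficient, but we do not know whether realisability is decidable. Theorem 4 concerns exact membership and does not rule out approximate methods.
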